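\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loopt}{{\scriptstyle\mathrm{LOOP}}}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\spn}{span}

\title{Semialgebraic Recurrence Sets as Complete Nontermination Arguments for Real Convex Semialgebraic Loop Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
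\maketitle

\begin{abstract}
We study loop programs over the reals that have no stem and whose transition relation is a convex semialgebraic set, closed or not.
We prove that every nonterminating program of this kind has a convex semialgebraic recurrence set.
The set comes from a generalization of geometric nontermination arguments in which the ratios vary.
Such a program also has an infinite execution in closed form, built from geometric sequences, powers of $t$ and of its iterated logarithms, and one doubly exponential sequence.
Consequently, a convex semialgebraic loop terminates as soon as finitely many terminating semialgebraic relations cover it.
Semialgebraic recurrence sets become incomplete if convexity is dropped or a stem is added.
\end{abstract}

\section{Introduction}

A tool that reports nontermination should return a finite witness that can be checked independently.
The standard witness is a recurrence set~\cite{GHMRX}, a nonempty set of states in which an execution can always be continued.
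Every nonterminating program has one, but it is only useful if it can be written down in a decidable theory.
For which programs is this always possible?

For affine updates with linear guards, nontermination can be read off the eigenvalues~\cite{Tiwari,Braverman}.
For nondeterministic linear loops, Leike and Heizmann proposed geometric series as witnesses.
They proved them complete for loops with a bounded execution~\cite{LH14}, and later extended them to sums of series~\cite{LH18}.
The polyhedral case is now settled.
After the two-dimensional case~\cite{GLOW}, Karimov, Ouaknine and Worrell~\cite{KOW} showed that every nonterminating polyhedral loop over the reals has an exponential-polynomial execution and a polyhedral recurrence set.
Nontermination of such loops with rational coefficients is NP-complete~\cite{WT,ZZG}, and a finite cover by terminating rational polyhedra implies termination~\cite{ZZG}.

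The fixed point lemma of~\cite{LH14} suggests that more is true.
It averages a bounded execution, and averaging needs only a closed convex relation.
In this paper we show that convexity suffices for all executions, and that closedness is not needed.
\emph{Every nonterminating loop over the reals, without a stem and with a convex semialgebraic transition relation, has a convex semialgebraic recurrence set} (Theorem~\ref{thm:complete}).
This class allows strict inequalities, convex polynomial constraints, linear matrix inequalities and auxiliary variables, in any dimension.
We also obtain executions in closed form, and extend the covering theorem to this class (Corollary~\ref{cor:cover}).
We do not bound the size of the witness.

The polyhedral witnesses do not carry over, since a convex loop can force its variables to behave like $1/t$ and $\log t$ (Example~\ref{ex:log}).
Nor can one take an arbitrary execution and enclose it in a semialgebraic recurrence set (Example~\ref{ex:stem}).
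Our proof rebuilds the execution on the time scales $t,\log t,\log\log t,\dots$ in turn.
The model theory of transseries~\cite{ADH} lets us stop after finitely many scales.

Several ingredients have precedents.
Rescaling by growth rates and factoring out directions of unlimited slack are used for polyhedra in~\cite{KOW}.
Lemma~\ref{lem:amplify} adapts the idea behind Datko's stability theorem~\cite{Datko}.
Lemma~\ref{lem:clock} extends to logarithmic scales the thickening of linear orbits into invariants from~\cite{ACOW}.

\section{Preliminaries}

\begin{definition}[Convex loop program]
A \emph{convex loop program} is a convex semialgebraic relation $\loopt\subseteq\R^n\times\R^n$.
An \emph{infinite execution} of a relation $K$ is a sequence with $(x_t,x_{t+1})\in K$ for all $t$.
Any state may come first.
The relation \emph{terminates} if it has no infinite execution.
A \emph{recurrence set} is a nonempty set in which every state has a $K$-successor that is again in the set.
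\end{definition}

\paragraph{Cones.}
A \emph{cone} is a nonempty convex semialgebraic subset $C$ of a Euclidean space $W$ that is closed under positive scalars.
Its dual $C^*$ consists of the functionals that are nonnegative on $C$.
We write $L(C)$ for the largest subspace in $\overline C$, and call $C$ \emph{pointed} if $L(C)=0$.
The \emph{depth} $\dep_C(y)$ is the distance from $y$ to $W\setminus C$.
It is concave on $\overline C$, and infinite if $C=W$.
For a subspace $U$, let $C|U$ be the interior of $\overline C\cap U$ in $U$, with depth measured in $U$.
We use Tarski's transfer principle, curve selection and the \L{}ojasiewicz inequality freely~\cite{BCR}.

\begin{lemma}\label{lem:loj}
For an open cone $C$ and a subspace $U$ there are $c,\kappa\ge1$ with the following properties.
\begin{enumerate}
\item[(a)] For $y\in U$, $\dist(y,\overline C\cap U)\le c\,|y|^{1-1/\kappa}\dist(y,\overline C)^{1/\kappa}$.
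\item[(b)] Let $0<\eta\le1$, $|y|\le r$ and $\dep_{C+U}(y)\ge\eta r$.
If $y_1\in U$ has $\dep_{C|U}(y_1)\ge c\,r\eta^{-\kappa}$, then $\dep_C(y+y_1)\ge\eta r/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is the \L{}ojasiewicz inequality on the unit sphere of $U$.
For (b) scale to $r=1$.
The function $y'\mapsto\inf\{|u| : u\in U,\ y'+u\in C\}$ is finite and convex on $C+U$.
Its maximum subject to $|y'|\le2$ and $\dep_{C+U}(y')\ge\eta/2$ is finite and semialgebraic in $\eta$, hence less than $c\eta^{-\kappa}$.
For $y'$ within $\eta/2$ of $y$ we get $y'+y_1=(y'+u)+(y_1-u)\in C+\overline C=C$.
\end{proof}

\paragraph{Transseries.}
Continuous time is denoted by $\tau$, and all estimates are meant for large $\tau$.
We put $\partial=d/d\tau$, $\theta=\tau\partial$, $\ell_0=\tau$, $\ell_{i+1}=\log\ell_i$ and $\gamma_i=(\ell_0\cdots\ell_i)^{-1}$.
Let $\cL$ be the real span of the functions $\ell_0^{a_0}\cdots\ell_k^{a_k}$ with real exponents.
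The \emph{order} of a locally integrable function is
\[
\ord f=\sup\Big\{a : \int^\infty|f|\,\tau^{a-1}\,d\tau<\infty\Big\}.
\]
Thus $\tau^{-a}$ has order $a$.
A function of order $+\infty$ is \emph{flat}.

Let $\T$ be the ordered differential field of transseries in $\tau$~\cite[Appendix~A]{ADH}.
We rely on the following known facts.
\begin{itemize}
\item[(T1)] $\T$ is real closed, and every nonzero linear differential operator over $\T$ is surjective.
The map $f\mapsto f\circ\log$ is an ordered field automorphism that turns $\partial$ into $\theta$~\cite{ADH}.
Moreover, $\T$ is isomorphic over $\R$ to a Hardy field, i.e., a differential field of germs of real functions at $+\infty$~\cite{AD}.
\item[(T2)] The grid-based transseries~\cite{vdH} form an increasing union of real closed differential subfields $\E_k=\E_0\circ\ell_k$, each closed under taking subseries.
A polynomially bounded element of $\E_0$ is a constant plus a flat element.
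The monomials of a grid-based series arise from finitely many of them by repeated multiplication with finitely many infinitesimal monomials.
\item[(T3)] A \emph{pre-$H$-field} is an ordered differential field with a convex subring $O$ such that, for all $f\in O$ and $g>O$, we have $g'>0$ and $f'g/g'$ lies in the maximal ideal of $O$.
Suppose that it extends $\R(\tau)$, with $\R\subseteq O$ and $\tau>O$.
If a semialgebraic condition over $\R(\tau)$ on $y,y',\dots,y^{(j)}$ has a solution in this field, then it has a grid-based solution.
\end{itemize}
Fact (T3) combines three results.
Every pre-$H$-field extends to an $H$-closed field~\cite{ADH}.
All $H$-closed extensions of the grounded $H$-field $\R(\tau)$ are elementarily equivalent over it~\cite[Theorem~16.0.1 and Section~16.3]{ADH}.
The grid-based transseries are $H$-closed~\cite{vdH,ADH19}.

We fix an isomorphism as in (T1) and regard transseries as germs, with $\tau$ the identity.
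The transseries $\tau^a$ and $e^{s\tau}$ become the usual functions up to constant factors.
Compositions of transseries are always formal.
Let $\cA\subseteq\T$ be the ring of polynomially bounded elements.
It contains the real closed field $P$ of Hahn series $\sum c_a\tau^{-a}$ with well-ordered support in $\R$.
On $\cA$ we have $\ord\theta f\ge\ord f$, and $\theta f/f\to-\ord f$ if the order is finite.

\begin{lemma}\label{lem:div}
Let $q$ be a nonzero real polynomial, $f\in\cA$ and $a<\ord f$.
Then $q(\theta)h=f$ has a solution $h\in\cA$ with $\ord h\ge a$.
\end{lemma}
\begin{proof}
After composing with $\exp$ we need a solution $h=O(e^{-a\tau})$ of $q(\partial)h=f$.
Variation of constants gives a real function $h_0$ with these properties.
Choose a solution $h\in\T$ for which the exponential polynomial $h-h_0$ has the fewest terms.
Suppose that its dominant growth $\tau^je^{\mu\tau}$ exceeds $e^{-a\tau}$.
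Then $h/(\tau^je^{\mu\tau})$ is a bounded element of a Hardy field, so it converges.
Hence the dominant part of $h-h_0$ is a single real term.
Subtracting it from $h$ contradicts minimality.
\end{proof}

\begin{lemma}[Limit cones]\label{lem:limit}
Let $D_\tau$ be a family of cones defined semialgebraically from finitely many elements of $P$.
There are a closed cone $D$ and $\delta>0$ such that
\[
|\dist(y,D_\tau)-\dist(y,D)|\le\tau^{-\delta}|y|\quad\text{for all }y .
\]
Hence $\dep_D(y)\ge r\ge4\tau^{-\delta}|y|$ implies $\dep_{D_\tau}(y)\ge r/2$.
Both statements also hold for $y$ in any real closed extension of $P$.
\end{lemma}
\begin{proof}
For real $y$ the germ $\dist(y,D_\tau)$ is a bounded element of $P$, so it converges.
By equicontinuity, the convergence is uniform on the unit ball.
The limit is the distance to a closed convex cone, which is semialgebraic because Hausdorff limits of semialgebraic families are~\cite{Broecker}.
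The maximal error on the unit ball is an element of $P$ that tends to $0$, so it is at most some $\tau^{-\delta}$.
The claim on depth follows by separation, and the last claim by transfer.
\end{proof}

\section{Variable-Ratio Nontermination Arguments}

For $u\in\R_{>0}^k$ and $g\in\mathbb Z^k$ we write $u^g=\prod_i u_i^{g_i}$.
Vectors are multiplied componentwise.

\begin{definition}\label{def:arg}
Let $G\subseteq\mathbb Z^k$ be finite, $M>0$, and
\[
S=\{u\in\R^k_{>0} : u^g\ge M\text{ for all }g\in G\}.
\]
Let $r$ be a $k$-tuple of Laurent polynomials and $\Phi\colon S\to\R^n$ a semialgebraic map.
We call $(G,M,r,\Phi)$ a \emph{variable-ratio nontermination argument} for a relation $K$ iff
\begin{itemize}
\setlength{\itemindent}{3em}
\item[(domain)] $S\neq\emptyset$ and $r(u)>0$ for all $u\in S$,
\item[(point)] $(\Phi(u),\Phi(r(u)u))\in K$ for all $u\in S$,
\item[(ray)] $r(u)^g\ge1$ for all $u\in S$ and $g\in G$.
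\end{itemize}
\end{definition}

For semialgebraic $K$ these are first-order statements about the reals.
A geometric series $x_1+\sum_i\lambda^iy$ as in~\cite{LH14} is the case $k=1$ with $\Phi$ affine.
Its ratio is $r=\lambda$ if $\lambda\ne1$, and $r=1+1/u$ otherwise.

\begin{theorem}[Soundness]\label{thm:sound}
If $K$ has a variable-ratio nontermination argument, then $\Phi(S)$ is a semialgebraic recurrence set.
If $K$ is convex, so is the convex hull of $\Phi(S)$.
\end{theorem}
\begin{proof}
By (domain) and (ray), $u\mapsto r(u)u$ maps $S$ to itself.
By (point), every state of $\Phi(S)$ therefore has a successor in $\Phi(S)$.
If $K$ is convex, a convex combination of states has the same combination of their successors as a successor.
The convex hull is semialgebraic by Carath\'eodory's theorem.
\end{proof}

\begin{example}\label{ex:log}
Consider the closed convex loop program
\[
a\ge1\ \wedge\ ab\ge1\ \wedge\ a'=a+1\ \wedge\ b'\le b-\tfrac12b^2\ \wedge\ c'=c+b .
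\]
It has the argument given by $S=[1,\infty)^2$, $r=(1+\frac1{u_1},\,1+\frac1{u_1u_2})$ and $\Phi=(u_1,1/u_1,u_2)$.
Along any infinite execution $1/b'\ge1/b+1/2$, so $b=\Theta(1/t)$ and $c=\Theta(\log t)$.
Hence no execution is an exponential polynomial.
No polyhedron is a recurrence set either, because $b$ is bounded away from $0$ on every polyhedron inside the guard.
\end{example}

Given an integer $\Lambda\ge2$, put $\Omega_t=2^{\Lambda^t}$.
A \emph{log-geometric sequence} has the form
\[
\Omega_t^{\,q}\,\lambda^t\,t^{a_0}\,\ell_1(t)^{a_1}\cdots\ell_j(t)^{a_j}
\qquad(q\in\mathbb Q,\ \lambda>0,\ a_i\in\R).
\]

\begin{theorem}[Completeness]\label{thm:complete}
Let $\loopt$ be a convex loop program that has an infinite execution.
\begin{enumerate}
\item[(a)] It has an infinite execution $(x_t)_{t\ge t_0}$ of the form $x_t=\sum_{j=1}^J\mathfrak m_j(t+c_j)\,v_j$, where $v_j\in\R^n$, $c_j\in\mathbb N$, and the $\mathfrak m_j$ are log-geometric for a common $\Lambda$.
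\item[(b)] If $\loopt$ is the union of finitely many semialgebraic relations, convex or not, then one of them has a variable-ratio nontermination argument.
\end{enumerate}
In particular, $\loopt$ has a convex semialgebraic recurrence set.
\end{theorem}

The proof takes up the next two sections.
The following lemma will lead from closed forms to arguments.

\begin{lemma}\label{lem:clock}
Let finitely many log-geometric sequences and $N\ge1$ be given.
They are products of rational powers of the entries of a tuple $u(t)$ of log-geometric sequences, for which there is a map $f(u)=r(u)u$ with Laurent polynomials $r$ as follows.
\begin{enumerate}
\item[(a)] For each $c\in\mathbb N$, $f^c(u(t))$ agrees with $u(t+c)$ up to factors $1+O(t^{-N})$.
On the entries $t$, $\lambda^t$ and $\Omega_t$, the map $f$ is the exact shift.
\item[(b)] If finitely many semialgebraic sets cover a tail of $u(t)$, then one of them contains a set $S$ as in Definition~\ref{def:arg} that satisfies (domain) and (ray).
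\end{enumerate}
\end{lemma}
\begin{proof}
The tuple consists of $\Omega_t$, sequences $\lambda^t$ with multiplicatively independent $\lambda$, and sequences $\ell_i(t)^b$ for $i\le j$.
Here $b$ ranges over a finite $\mathbb Q$-linearly independent set containing $1$.
The ratios of the first two kinds are $\Omega^{\Lambda-1}$ and $\lambda$.
For $\ell_i^b$ we take the Taylor polynomial of order $N$ of the shift.
Its ratio has the form $1+\gamma_i(b+p/\ell_0)$, where $p$ is a polynomial in $1/\ell_0,\dots,1/\ell_i$.
This gives (a).

For $g\ne0$ the sequence $u(t)^g$ tends to $0$ or to $\infty$.
So every nonzero polynomial has a single dominant term along $u(t)$.
For each polynomial defining the given sets, put into $G$ the exponent vectors of the quotients of its dominant term by its other terms.
Add the exponent vectors of $\Omega,\ell_0,\dots,\ell_j$.
Then $S$ contains a tail of $u(t)$.
For large $M$ all these polynomials have constant sign on $S$, so $S$ lies in one of the sets.

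Now let $g\in G$, and let $\Omega,\ell_0,\dots,\ell_j$ tend to infinity independently.
All ratios become positive.
If $u^g$ involves $\Omega$, then $r^g\to\infty$.
Otherwise, if it involves some $\lambda^t$, then $r^g$ tends to a constant greater than $1$.
In the remaining case let $\ell_i$ be the first logarithm involved.
Its total exponent $a$ is positive, and $\log r^g=\gamma_i(a+o(1))$.
Hence (ray) holds for large $M$.
\end{proof}

\section{Subexponential Infinite Executions}

We first treat executions that neither grow nor decay exponentially.
Passing from $\tau$ to $\log\tau$ turns differences into derivatives and introduces small errors, so we allow both from the start.

\begin{definition}[System]
A \emph{system} $\Sigma=(C,R)$ consists of an open cone $C\subseteq W$ and a matrix $R$ over $\R[X]$.
It is \emph{continuous} if $X$ acts as $\partial$, and \emph{discrete} if $Xy(\tau)=y(\tau+1)-y(\tau)$.
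Its \emph{rank} is $\dim W/L(C)$.
A \emph{solution} is a function $y$ with $R(X)y=0$.
It is \emph{deep} if $\dep_C(y)\ge\tau^{-M}$ for some $M$.
Let $y=a+T(X)\phi$, where $a$ is a polynomial solution and $T$ is a polynomial matrix with $RT=0$.
We call $y$ \emph{tame} if the entries of $\phi$ lie in $\cA$, and \emph{finite} if they lie in $\cL$.
\end{definition}

Only the module generated by the rows of $R$ matters.
The \emph{restriction} to a subspace is $\Sigma|U=(C|U,R|_U)$.
The \emph{quotient} has the pointed cone $C/L(C)$, and its rows are the elements of the module that vanish on $L(C)$.
We put $X_N=\sum_{k=1}^N\partial^k/k!$ for discrete systems and $X_N=\partial$ for continuous ones.
On $\cA$ and $\cL$, the operator $X-X_N$ raises the order by more than $N$.
The Smith normal form has three consequences.
\begin{itemize}
\item[(S1)] We may assume that the rows of $R$ are independent.
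Then $RQ=qI$ for a polynomial matrix $Q$ and a polynomial $q\ne0$.
\item[(S2)] There is a $d$ such that, for $N>d$, every $y$ over $\cA$ with $R(X)y=O(\tau^{-N})$ is within $O(\tau^{d-N})$ of a tame solution.
Indeed, a scalar equation $q(X)\zeta=O(\tau^{-N})$ forces $\zeta^{(j)}=O(\tau^{-N})$, where $j$ is the multiplicity of $0$ as a root of $q$.
An exact solution $y$ over $\cA$ of a continuous system is itself tame, with $\phi=V(\partial)y$ for a polynomial matrix $V$.
\item[(S3)] A tame solution $a+T\phi$ of the quotient lifts to $\Sigma$ up to an error of any prescribed order.
Indeed, $a$ lifts, and so does $qT$ for some polynomial $q\ne0$.
We solve $q(X)\psi=\phi+O(\tau^{-N})$ by a truncated power series in $\partial$ and at most $\deg q$ integrations.
If $\phi$ is a finite sum of powers of large order, then so is $\psi$, and the order drops by at most $\deg q$.
\end{itemize}

\begin{definition}[Neutral run]
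A distribution is \emph{negligible} if it is a finite sum of derivatives of functions $e$ with $\int^\infty|e|\exp(\delta\tau)\,d\tau<\infty$ for some $\delta>0$.
A \emph{neutral run} of $(C,R)$ is a locally integrable function $w$ from a half-line to $\overline C$ such that
\begin{itemize}
\item $R(X)w$ is negligible, and
\item for all nonzero $p\in C^*$, the integral $\int^\infty e^{-s\tau}pw\,d\tau$ converges for $s>0$ and diverges for $s<0$.
\end{itemize}
The run is \emph{moderate} if $\ord pw>-\infty$ for all $p\in C^*$.
\end{definition}

A neutral run remains one for $(C+U,R)$ and for the quotient.
If $C$ is pointed, $p_0$ denotes a functional with $p_0y\ge|y|$ on $\overline C$.

\subsection{Superpolynomial Growth}

\begin{lemma}\label{lem:slow}
Let $w$ be a neutral run of $(C,R)$.
There is a subspace $U$ such that $w$ is moderate for $(C+U,R)$ and the following holds.
For every $\eps>0$, each deep, polynomially bounded solution of $(C+U,R)$ becomes deep for $C$ after adding finitely many solutions $e^{s\tau}v$ with $0<s<\eps$.
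\end{lemma}
\begin{proof}
Suppose that $w$ is not moderate, and work in the quotient.
Let $\hat w(s)=\int\chi e^{-s\tau}w\,d\tau\in\overline C$, where the smooth function $\chi\ge0$ vanishes near the start of the half-line and is eventually $1$.
Let $\xi$ be the eigenvalue of $X$ on $e^{s\tau}$.
Integration by parts gives $R(\xi)\hat w(s)=O(1)$ as $s\downarrow0$.

The function $\min\{|R(\xi)v| : v\in\overline C,\ |v|=1\}$ is semialgebraic.
For small $\xi>0$ it is either zero or at least a power $\xi^\kappa$.
In the second case $\int^{1/s}p_0w=O(s^{-\kappa})$, and $w$ would be moderate.
So for all small $s>0$ there is a solution $e^{s\tau}v$ with $0\neq v\in\overline C$.
Except for finitely many $s$, it lifts from the quotient.

Let $U_\eps$ be spanned by the $v\in\overline C$ such that $e^{s\tau}v$ is a solution for some $s\in(0,\eps)$.
As $\eps\downarrow0$ these spaces stabilize at some $U\not\subseteq L(C)$.
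For each $\eps$, a sum of such solutions has exponentially growing depth in $C|U$.
By Lemma~\ref{lem:loj}(b), adding it to a deep solution of $(C+U,R)$ of size $O(e^{\eps'\tau})$ gives a deep solution for $C$, provided that $\eps'$ is small.
The rank of $(C+U,R)$ is smaller, and we conclude by induction.
\end{proof}

\subsection{Passing to Logarithmic Time}

\begin{lemma}[Derived system]\label{lem:derive}
Let $\Sigma$ have a pointed cone and a neutral run $w$ of finite order $\alpha$.
Let $U\ne0$ be the common kernel of the functionals $p$ for which $pw$ is flat.
There is a continuous system $\Sigma'$ on $U$ that has a neutral run and the following property.
If, for every $\eps>0$, $\Sigma'$ has a deep solution over $\T$ of size $O(e^{\eps\tau})$, then $\Sigma|U$ has a deep tame solution of size $O(\tau^{1-\alpha})$.
\end{lemma}
\begin{proof}
Say that a distribution has \emph{weak order} at least $a$ if it is a finite sum $\sum\theta^kf_k$ with $\ord f_k\ge a$.
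Equivalently, it is a finite sum $\sum\partial^kg_k$ with $\ord g_k\ge a-k$.
Shifts and $\theta$ preserve this property, and multiplication by $f\in P$ adds $\ord f$ to $a$.
By Taylor's formula with integral remainder, $X-X_N$ adds at least $N$.

Project $w$ to $U$, and then to the nearest point of $D=\overline C\cap U$.
By Lemma~\ref{lem:loj}(a) and H\"older's inequality, this changes $w$ by a flat function.
We may thus work in $U=\R^m$ and write $R$ for $R|_U$.
Now $w$ takes values in $D$, $R(X)w$ has arbitrarily large weak order, and $pw$ is not flat for any real $p\ne0$.

\emph{The coordinates.}
For a row $p\in P^m$ put
\[
\nu(p)=\min_{0\le i<m}\ord\big(p(\tau)\,w(\tau+i)\big).
\]
We claim that $\nu(p)<\infty$ for $p\ne0$.
Write $p=\sum_{l=1}^k f_lp_l$ with independent real rows $p_l$ and with $f_l\in P$ of distinct orders $-a_l$.
For the backward difference $\nabla$ we have $\tau^i\nabla^if_l/f_l\to a_l(a_l-1)\cdots(a_l-i+1)$.
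For $i<k$ these limits form an invertible matrix.
So $f_1p_1$ is a combination of the rows $\tau^i\nabla^ip$ with bounded coefficients.
If $\nu(p)=\infty$, then all $(\nabla^ip)w$ are flat, and so is $p_1w$.
This proves the claim.

Thus $\nu$ is a real-valued valuation on the $P$-vector space $P^m$.
Since $P$ is spherically complete with value group $\R$, there is an orthonormal basis~\cite[Section~2.4]{BGR}.
That is, some $h\in\mathrm{GL}_m(P)$ satisfies $\nu(ph)=\ord p$ for all $p$.
Its inverse $g$ has $\ord g\ge\alpha$.

\emph{The cone.}
Let $D'$ be the limit of the cones $hD$, and put $u=\sum_{i<m}h(\tau)w(\tau+i)$.
Each summand has order at least $0$, and its distance to $D'$ has positive order.
Apply a nonzero $p\in D'^*$ to the summands.
Their negative parts have positive order, and one summand has order exactly $0$ because $\nu(ph)=0$.
Hence $\ord pu=0$ and $-p\notin D'^*$.
In particular, the interior $C'$ of $D'$ is nonempty.

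\emph{The equations.}
Write operators in $P[\theta]$ with coefficients on the left, and let the order of an operator be the least order of a coefficient.
Taking constant terms is a ring homomorphism from the operators of order $\ge0$ onto $\R[\theta]$.
As $\R[\theta]$ is a domain, orders add under products.

Fix a large $N$, and let $\mathcal M$ be the left $P[\theta]$-module generated by the rows of $R(X_N)g$.
The reductions of its elements of order $\ge0$ form a submodule of $\R[\theta]^m$.
Let the rows of $R'$ be a basis of it, and put $\Sigma'=(C',R')$.
Choose lifts $\rho=b\,R(X_N)\,g$ of these rows.
Choose $\delta\in(0,1)$ such that $\ord(\rho-R')\ge2\delta$ and Lemma~\ref{lem:limit} holds for $hD$.

By (S1), $b\,q(X_N)=\rho\,h\,Q(X_N)$.
So $\ord b\ge\ord h-\deg q$, independently of $N$.
Since $R(X_N)gu$ has weak order at least $\alpha+N$, the distribution $\rho u$ has positive weak order for large $N$.
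Then so does $R'(\theta)u$.
Therefore $u(e^\tau)$, moved to the nearest point of $D'$, is a neutral run of $\Sigma'$.

We also need that $\rho$ almost generates $\mathcal M$.
Precisely, every $\mu\in\mathcal M$ can be written as
\begin{equation}\label{eq:divide}
\mu=c\rho+\mu',\qquad\ord c\ge\ord\mu,\qquad\ord\mu'\text{ as large as desired}.
\end{equation}
To see this, choose a real vector space complement $Y$ of the row module of $R'$ in $\R[\theta]^m$.
Split $\mu=cR'+y$ with $y\in P\otimes Y$; this does not lower orders.
Replace $cR'$ by $c\rho$ and repeat with the error, whose order is larger by $2\delta$.
After finitely many rounds $\mu=c\rho+y+e$, with $y\in P\otimes Y$ and $\ord e$ large.
If $\ord y<\ord e$, then the leading part of $y+e\in\mathcal M$ would be a nonzero element of both $Y$ and the row module of $R'$.
So \eqref{eq:divide} holds.

\emph{Lifting solutions.}
Let $\eps<\delta/4$, and let $y_0$ be the given solution of $\Sigma'$ composed with $\log$.
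Then $R'(\theta)y_0=0$, $\ord y_0\ge-\eps$ and $\dep_{C'}(y_0)\ge2\tau^{-\eps}$.
By (S1) and Lemma~\ref{lem:div} we can solve successively
\[
R'(\theta)\,y_{j+1}=-(\rho-R')\,y_j,\qquad\ord y_j\ge j\delta-\eps .
\]
The sum $\tilde y=y_0+\dots+y_k$ satisfies $\rho\tilde y=(\rho-R')y_k$.
By Lemma~\ref{lem:limit} it has depth at least $\tau^{-\eps}/2$ in $hD$.
Hence $y=g\tilde y$ satisfies
\begin{equation}\label{eq:bounds}
|y|\le\tau^{1-\alpha},\qquad\dep_D(y)\ge\tau^{\ord h-1}.
\end{equation}
By \eqref{eq:divide}, the order of $R(X_N)y$ tends to infinity with $k$.
So $R(X)y=O(\tau^{1-\alpha-N})$ for large $k$.
The bounds \eqref{eq:bounds} do not depend on $N$, so for large $N$ (S2) yields the required tame solution.
\end{proof}

\subsection{Superpolynomial Decay}

Lemma~\ref{lem:derive} ignores the flat components of a run.
We now show that they can be replaced by powers of $\tau$.

\begin{lemma}\label{lem:amplify}
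Let $\Sigma$ have a pointed cone, positive rank and a flat neutral run $w$.
For every $a\ge1$ it has a neutral run whose order lies in $[a,a+1]$.
\end{lemma}
\begin{proof}
Put $F_b(s)=\int_0^\infty(1+\tau)^{b-1}p_0w(s+\tau)\,d\tau$, so that $F_{a+1}'\le-F_a$.
Let $\delta$ witness that $R(X)w$ is negligible.
If $F_{a+1}(s)=O(F_a(s)+e^{-\delta s})$, then $F_{a+1}$ decays exponentially by Gronwall's inequality.
This contradicts neutrality.
So there are $s_j$ with $F_{a+1}(s_j)\ge4^j(F_a(s_j)+e^{-\delta s_j})$.
Put
\[
\tilde w(\tau)=\sum_{j\ge1}\frac{2^{-j}\,w(\tau+s_j)}{F_a(s_j)+e^{-\delta s_j}} .
\]
Then $\int(1+\tau)^{a-1}p_0\tilde w$ converges, $\int(1+\tau)^{a}p_0\tilde w$ diverges, and $R(X)\tilde w$ is negligible.
The first summand alone gives the divergence required of a neutral run.
\end{proof}

Let (H$_m$) be the statement that every continuous system of rank at most $m$ with a moderate neutral run has a deep tame solution.

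\begin{lemma}\label{lem:flat}
Assume (H$_m$).
Let $(C,R)$ have rank at most $m$ and a neutral run $w$ such that $pw$ is flat for all $p\in C^*$.
Then there are a number $s$ and a polynomial matrix $T$ with $RT=0$ as follows.
For every large $M$, some vector $\phi$ of finite sums of powers of $\tau$ satisfies $|\phi|\le\tau^{-M}$ and $\dep_C(T(X)\phi)\ge\tau^{-M-s}$.
\end{lemma}
\begin{proof}
We use induction on the rank.
For rank $0$ take $\phi=0$.
Otherwise we may assume by (S3) that $C$ is pointed.
It suffices to prove the conclusion for the restriction to some subspace $U\ne0$.
Indeed, the conclusion holds for $C+U$ by induction.
By Lemma~\ref{lem:loj}(b) we can add the solution for $C|U$ with exponent $M$ to the solution for $C+U$ with exponent $M+M_0$, where $M_0$ is a large constant.

\emph{Finding $U$.}
Apply Lemma~\ref{lem:amplify} for $a=2,3,\dots$, followed by Lemma~\ref{lem:derive}.
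The derived systems have the required solutions by Lemma~\ref{lem:slow} and (H$_m$).
After replacing $X$ by some $X_N$, we obtain vectors $y\in\overline C$ over $\cA$ with $R(X_N)y=0$ whose orders are finite and arbitrarily large.
They define a vector $y$ over an ultrapower of $\T$, whose order $\alpha$ is an infinite hyperreal.
We write $X$ for the operator defined by the $X_N$, and $\sim$ for equality up to a factor infinitely close to $1$.

Write $y=\sum f_iv_i$ with independent real vectors $v_i$, positive $f_i$, and $f_{i+1}/f_i$ infinitesimal.
Let $k$ be the last index with $\ord f_k\sim\alpha$, and put $U=\spn(v_1,\dots,v_k)$.
The remaining terms have order at least $(1+\eta)\alpha$ for some real $\eta>0$.
By Lemma~\ref{lem:loj}(a), $\overline C\cap U$ contains a point whose coordinates are $\sim f_1,\dots,f_k$.

Put $\xi=\alpha/\tau$, which is infinitesimal.
For $i\le k$ and every real polynomial $q\ne0$ we have $q(X)f_i\sim q(-\xi)f_i$.
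For a nonzero row $(q_i)$ in the row module of $R|_U$, the sum $\sum_{i\le k}q_i(X)f_i$ has order at least $(1+\eta)\alpha$.
So $\sum_{i\le k}q_i(-\xi)f_i$ is infinitesimal relative to its largest term.

Take independent rows for $R|_U$, and choose pivot columns on which the maximal minor of $R|_U(-\xi)\operatorname{diag}(f_i)$ has the largest absolute value.
Multiply $R|_U$ by the adjugate of its submatrix on these columns.
Each resulting row meets one pivot column, and by Cramer's rule its term there is a largest one.
Adjusting the pivot coordinates therefore gives a vector in the kernel of $R|_U(-\xi)$ whose coordinates are $\sim f_1,\dots,f_k$.

By transfer and curve selection there are two Puiseux curves in $U$, defined for small real $\xi>0$.
One lies in $\overline C$ and the other in $\ker R(-\xi)$.
Both have coordinates $c_i\xi^{\beta_i}(1+o(1))$, with $c_i>0$ and $\beta_1<\dots<\beta_k$.
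Write the second as $T(-\xi)\psi(\xi)$, where the columns of $T$ are a polynomial basis of $\ker R|_U$.
Truncate $\psi$ to a finite sum without changing these leading terms.

\emph{Averaging.}
Let $g(r)=\operatorname{diag}(r^{\beta_i})$, and let $D$ be the limit of the cones $g(\tau)(\overline C\cap U)$.
It contains $c=(c_i)$ and is invariant under all $g(r)$.
The curve $g(r)c$ spans $U$, so
\[
\int_0^\infty g(r)c\;r^{M-1}e^{-r}\,dr=\big(c_i\,\Gamma(M+\beta_i)\big)_i
\]
is an interior point of $D$.
Let $E_\xi$ be $e^{-\xi\tau}$ in the continuous case and $(1-\xi)^\tau$ in the discrete case, so that $XE_\xi=-\xi E_\xi$.
Put $\phi=\int_0^1\psi(\xi)E_\xi\,\xi^{M-1}d\xi$.
Then $T(X)\phi$ has coordinates $c_i\Gamma(M+\beta_i)\,\tau^{-M-\beta_i}(1+o(1))$.
By Lemma~\ref{lem:limit} its depth in $C|U$ is at least $\tau^{-M-\beta_k-1}$.
By Watson's lemma, $\phi$ and its derivatives have asymptotic expansions in powers of $\tau$, which we truncate.
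Finally, $\ord\phi-M$ does not depend on $M$, so renaming $M$ gives the claim.
\end{proof}

\subsection{Finitely Many Logarithms Suffice}

\begin{proposition}\label{prop:tame}
Every system with a moderate neutral run has a deep tame solution.
\end{proposition}
\begin{proof}
Let $\Sigma$ be a counterexample of least rank $m$.
Then $m\ge1$ and (H$_{m-1}$) holds.
By (S3) and Lemma~\ref{lem:amplify}, we may assume that the cone is pointed and that the run has finite order.
Let $U$ and $\Sigma'$ be as in Lemma~\ref{lem:derive}.
Lemma~\ref{lem:flat} applies to $(C+U,R)$.
By Lemma~\ref{lem:loj}(b), its solution for large $M$ would complete any deep tame solution of $\Sigma|U$ to one of $\Sigma$.
So $\Sigma'$ lacks the solutions asked for in Lemma~\ref{lem:derive}.
By Lemma~\ref{lem:slow} and (H$_{m-1}$), this means that $U=W$ and that $\Sigma'$ is again a counterexample of rank $m$.

We obtain an infinite sequence $\Sigma_0,\Sigma_1,\dots$ of continuous counterexamples, each derived from its predecessor.
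We will solve $\Sigma_0$.

\emph{Local solutions.}
Order $\K_0=\R[[s]]$ so that $s$ is a positive infinitesimal.
Each $\Sigma_k=(C_k,R_k)$ has a solution over $\K_0$ with constant term in $C_k$.
Otherwise, by separation, some nonzero $p\in C_k^*$ vanishes on the constant terms of all solutions.
The pairing $(\rho,y)\mapsto(\rho(\partial)y)(0)$ identifies $\K_0^m$ with the dual of $\R[X]^m$, and the solutions with the annihilator of the row module.
So $p$ lies in the row module.
For the neutral run $w$, the function $pw$ is then nonnegative and negligible.
Convolving with a bump function shows that $\int e^{\delta\tau}pw$ converges for some $\delta>0$, a contradiction.

\emph{Lifting them.}
Let $\K_{j+1}$ be the ordered ring of Hahn series in $\tau^{-1}$ with real exponents and coefficients in $\K_j$.
Put $\theta(c\tau^a)=(c'+ac)\tau^a$ and $\partial=\tau^{-1}\theta$.
Every nonzero $q(\partial)$ is surjective on $\K_0$.
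If this holds on $\K_j$, then $q(\theta)$ can be inverted on $\K_{j+1}$ coefficientwise, without loss of order.
Integration and a Neumann series then invert $q(\partial)$ on $\K_{j+1}$, with loss at most $\deg q$.

Hence the lifting step in the proof of Lemma~\ref{lem:derive} works with $\K_{j+1}$ in place of $\cA$.
It starts from any solution over $\K_j$ that lies in the open cone, since its size and depth have order $0$.
By (S1) the result can be corrected to an exact solution.
After $k$ liftings we have a solution of $\Sigma_0$ over $\K_k$.
By \eqref{eq:bounds} it satisfies
\begin{equation}\label{eq:sentence}
R_0(\partial)y=0,\qquad|y|\le\tau^M,\qquad\dep_{C_0}(y)\ge\tau^{-M}
\end{equation}
for an integer $M$ that does not depend on $k$.

\emph{A pre-$H$-field.}
Let $F_k\supseteq\K_k$ be the field built in the same way from $\R((s))$.
Name its variables $\ell_0=\tau,\ell_1,\dots,\ell_{k-1}$, from the outermost to the innermost.
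Then $\ell_i'/\ell_i=\gamma_i$.
Let $O_i$ be the convex hull of the subfield of series in $\ell_i,\dots,\ell_{k-1},s$.
Differentiating leading terms shows, by induction on $k$:
\begin{enumerate}
\item[(i)] If $f\in O_i$ and $1\le i<k$, then $f'\in\gamma_{i-1}O_i$.
\item[(ii)] If the leading monomial of $g$ begins with $\ell_l^a$, where $a\ne0$ and $l\le k-2$, then $g'/g\sim a\gamma_l$.
\end{enumerate}
Take a nonprincipal ultraproduct of the $F_k$.
Let $O$ be the union, over $j\ge1$, of the ultraproducts of the rings $O_{k-j}$.
Let $f\in O$, say with index $j$, and let $g>O$.
For $g$, the exponent $a$ in (ii) is positive and $k-l\to\infty$ along the ultrafilter.
So $g'>0$, and
\[
f'g/g'\in(\gamma_{k-j-1}/\gamma_l)\,O\subseteq\ell_{l+1}^{-1}O .
\]
Since $\ell_{l+1}>O$, this lies in the maximal ideal.
We have found a pre-$H$-field with $\tau>O$ in which \eqref{eq:sentence} has a solution.
By (T3) and (S2), $\Sigma_0$ has a deep tame solution, a contradiction.
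\end{proof}

In particular, (H$_m$) holds for all $m$.
A tame solution may still involve infinite series and monomials such as $e^{\sqrt{\log\tau}}$.
A second use of convexity removes them.

\begin{proposition}\label{prop:finite}
Every system with a moderate neutral run has a deep finite solution.
\end{proposition}
\begin{proof}
Take a deep tame solution $a+T(X)\phi$.
We may replace $X$ by $X_N$ for large $N$, and by (T3) we may take $\phi$ grid-based with the same bounds.
So it suffices to prove the following by induction on $k$.
\begin{quote}
Let $C$ be an open cone, $a$ a polynomial, $T$ a polynomial matrix and $M$ an integer.
If $\phi$ over $\cA\cap\E_k$ satisfies $\dep_C(a+T(\partial)\phi)\ge2\tau^{-M}$, then some $\tilde\phi$ over $\cL$ satisfies $\dep_C(a+T(\partial)\tilde\phi)\ge\tau^{-M}$ and $\ord\tilde\phi\ge\ord\phi-1$.
\end{quote}
Delete from $\phi$ all monomials of order greater than $M+1$.
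The depth remains at least $\tau^{-M}$.
If $k=0$, what remains is constant, and we are done.
Otherwise, by (T2), it is a finite sum $\sum_\beta\tau^\beta(\psi_\beta\circ\log)$.
The entries of $\psi=(\psi_\beta)$ lie in $\E_{k-1}$, and all their monomials $\mathfrak n$ satisfy $\log\mathfrak n=o(\tau)$.
For such $\mathfrak n$, every monomial of $\mathfrak n'/\mathfrak n$ has finite order, by induction on the exponential height.

\emph{A system for the coefficients.}
For $Z=(1,\psi,\psi',\dots,\psi^{(\deg T)})$ we can write
\[
a+T(\partial)\phi=Y(\tau)\,(Z\circ\log),
\]
where the entries of $Y$ are finite sums of powers of $\tau$ and do not depend on $\psi$.
Let $z_0$ denote the first coordinate, and consider the convex cones
\[
D_\tau=\{z : z_0>0,\ \dep_C(Y(\tau)z)\ge z_0\tau^{-M}\}.
\]
Let $D$ be the set of real $z$ that lie in $D_\tau$ for all large $\tau$.
Membership in $D_\tau$ depends on the signs of finitely many finite sums $\sum_\beta p_\beta(z)\tau^\beta$ with polynomials $p_\beta$.
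For large $\tau$, each sign is that of the leading nonzero coefficient.
So $D$ is semialgebraic.
The same rule computes the signs at $z=Z\circ\log$, because every nonzero $p_\beta(Z)\circ\log$ has order $0$.
Hence $Z\in D$.

Let $W'$ be the least real subspace containing $Z$, and let $C'$ be the interior of $D\cap W'$ in $W'$.
Let $R'$ state that the first coordinate is constant and that each block after $\psi$ is the derivative of the preceding one.
Then $Z$ is a neutral run of $(C',R')$.

\emph{Solving it.}
Apply Lemma~\ref{lem:slow}, so that $Z$ is moderate for $C''=C'+U$.
Split $Z=Z_++Z_0+Z_-$ according to whether the monomials have order $-\infty$, finite order, or order $+\infty$.
Differentiation respects this splitting, so each part is a solution.
Since $Z$ is moderate, $Z_+$ lies in $L(C'')$.

The transseries whose monomials all have finite order form a real closed field $F$.
The distance from $Z_0$ to $\overline{C''}$ lies in $F$ and is flat, so it is zero.
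Let $U_1$ be the least real subspace containing $L(C'')$ and $Z_0$.
The formal shift $e^\partial$ is an automorphism of $F$ with fixed field $\R$.
By Casorati's criterion, finitely many shifts of $Z_0$ span $U_1$ over $F$ modulo $L(C'')$.
Their sum therefore lies in $C''|U_1$, and it is deep because its depth is infinite or a positive element of $F$.
Truncating the Taylor series gives a deep solution $q(\partial)Z_0$ over $\cA\cap\E_{k-1}$.

By (S2) and the induction hypothesis, $(C'',R')|U_1$ has a deep finite solution.
Lemma~\ref{lem:flat} for $C''+U_1$ and Lemma~\ref{lem:loj}(b) complete it to a deep finite solution of $(C'',R')$.
Lemma~\ref{lem:slow} completes that to a deep solution $\tilde Z$ of $(C',R')$ of size $O(e^{\eps\tau})$.

Scale $\tilde Z$ so that its first coordinate is $1$.
Then $\tilde Z=(1,\tilde\psi,\tilde\psi',\dots)$, and the entries of $\tilde\phi=\sum_\beta\tau^\beta\tilde\psi_\beta(\log\tau)$ lie in $\cL$.
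The limit of the cones $D_\tau\cap W'$ contains $C'$.
For small $\eps$, Lemma~\ref{lem:limit} thus gives $\tilde Z(\log\tau)\in D_\tau$, which is the required depth bound.
\end{proof}

\section{Arbitrary Infinite Executions}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Let $\sigma$ denote the shift of sequences.
Consider the cone
\[
\hat K=\{(hx,hx',h) : h>0,\ (x,x')\in\loopt\}.
\]
Let $R(\sigma)z=0$ state that the last coordinate is constant and that the second block of $z_t$ is the first block of $z_{t+1}$.
Up to scaling, infinite executions are the solutions with values in $\hat K$.
Fix such a solution $z$.

\emph{Step 1: an open cone.}
After dropping a prefix, all tails of $z$ span the same subspace $W$.
Let $C_0$ be the interior of $\hat K\cap W$ in $W$.
Replace $z_t$ by $\sum_jc_jz_{t+j}$, where $c_j=2^{-j}/\max_{i\le2j}|z_i|$.
The series converges, some partial sum lies in $C_0$, and the rest lies in $\overline{C_0}$.
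So we have a solution with values in $C_0$.

\emph{Step 2: superexponential growth.}
Let $z$ take values in an open cone $C$, initially $C_0$.
Choose $p_0\in C^*$ with $p_0y\ge\dist(y,L(C))$ on $C$.
Suppose that $p_0z_t$ is not exponentially bounded.
We claim that there is a finite sum $v(\lambda)=\sum_jv_j\lambda^{\alpha_j}$, with rational $\alpha_1>\alpha_2>\cdots$, such that
\begin{equation}\label{eq:fast}
R(\lambda)v=0,\qquad p_0v>0,\qquad pv\ge0\ \text{ for all }p\in C^*,
\end{equation}
where signs are taken for infinitely large $\lambda$.

First consider \eqref{eq:fast} over the ordered field $\R(\lambda)$, for finitely many $p_i\in C^*$.
If it had no solution, Farkas' lemma would give an identity $\sum_iq_i(\sigma)p_iz=0$.
Here the index $0$ occurs, and the polynomials $q_i$ have positive leading coefficients.
The sum $F_t=\sum_i\sum_{j\le\deg q_i}p_iz_{t+j}$ has nonnegative terms, and the identity gives $F_{t+1}=O(F_t)$.
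This contradicts the growth of $p_0z$.

By the compactness theorem, \eqref{eq:fast} has a solution in a real closed extension of $\R(\lambda)$.
Write it as $\sum f_ie_i$ with independent real $e_i$, positive $f_i$, and $f_{i+1}/f_i$ infinitesimal.
The sign of $pv$ is that of the first nonzero $pe_i$.
By transfer and curve selection, we may take the $f_i$ to be Puiseux series in $1/\lambda$.
Expand $v$ in a polynomial basis of the kernel of $R(\lambda)$ on $\spn(e_i)$ and truncate.
This proves the claim.

Put $C^j=C+\spn(v_1,\dots,v_j)$.
By \eqref{eq:fast} and duality, $v_j\in\overline{C^{j-1}}$.
Replace $C$ by the last $C^j$.
This enlarges $L(C)$, so after finitely many rounds $z$ is exponentially bounded modulo $L(C)$.

The rounds can be undone as follows.
Call a point \emph{$\rho$-conditioned} in a cone if its norm is at most $\rho$ and its depth is at least $1/\rho$.
By Lemma~\ref{lem:loj}(b), there is an integer $B\ge2$ that has the following property in all rounds.
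If $\rho$ is large, $y$ is $\rho$-conditioned in $C^j$ and $\omega\ge\rho^{B/2}$, then $y+\omega v_j$ is $\omega^2$-conditioned in $C^{j-1}$.

Let $d$ be a common denominator of all exponents $\alpha_j$, and put $\Lambda=B^d$.
For $\omega(\beta)=2^{k\Lambda^\beta}$, the sequence $\sum_jv_j\,\omega(t+\alpha_j)$ is a solution by \eqref{eq:fast}.
Its terms are rational powers of $\Omega_t$, and $\omega(\beta+1/d)=\omega(\beta)^B$.
We add the terms from the smallest to the largest and the rounds from the last to the first, choosing the integer $k$ large in each round.
This yields a solution $b_t$, a finite sum of rational powers of $\Omega_t$, such that for large $t$
\begin{equation}\label{eq:undo}
y+b_t\in C_0\quad\text{whenever $y$ is $\Omega_t$-conditioned in the final cone $C$.}
\end{equation}

\emph{Step 3: exponential bounds.}
If $C=W$, go to Step~5 with $\hat z=0$.
Otherwise we first make $z$ exponentially bounded.
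By the Smith normal form, its $L(C)$-component can be recomputed from scalar linear recurrences with exponentially bounded right-hand sides.

Next we bound its depth from below.
For $\lambda>0$ put $\tilde z_t=\sum_{j\le t}\lambda^{t-j}z_j$.
Then $R(\sigma)\tilde z=\lambda^te(\lambda)$ for a polynomial vector $e$.
By (S1), $\tilde z_t+\lambda^tc(\lambda)$ is a solution for some rational function $c$.
Choose $j\ge 1$ with $c(\lambda)=O(\lambda^{1-j})$ as $\lambda\downarrow0$.
For $t\ge j$ we have $\dep_C(\tilde z_t)\ge\lambda^{t-j}\dep_C(z_j)$.
So for small $\lambda$ the new solution has depth at least $\lambda^t$.
We call it $z$ again.

\emph{Step 4: separating the rates.}
Let $\lambda_1>\dots>\lambda_k$ be the positive values of $\limsup|pz_t|^{1/t}$, where $p$ ranges over all functionals.
Let $W_i$ be the common kernel of the functionals with value less than $\lambda_i$.
Write $W_i=W_{i-1}\oplus E_i$, with $W_0=0$.
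Let $z^i$ be the $E_i$-component of the projection of $z$ to $W_k$.
The difference $z-\sum z^i$ decays faster than every exponential, so by Step~3 we have $\sum z_t^i\in C\cap W_k$ eventually.

Let $A$ act on $E_i$ as multiplication by $\lambda_i$.
Let $D$ be the limit of the cones $A^{-t}(C\cap W_k)$, given by Lemma~\ref{lem:limit} with $\tau=e^t$.
The sequence $w_t=A^{-t}\sum z_t^i$ grows subexponentially, and each $A^jw_{t+j}$ is exponentially close to $D$.

Suppose that $p\in D^*$ and that $p\sum_{j<k}A^jw_{t+j}$ decays exponentially.
Then so does each $pA^jw_t$ for $j<k$.
By Vandermonde's determinant, so does each $\lambda_i^{-t}pz^i_t$.
By the definition of the $W_i$, this forces $p=0$.
In particular, $D$ has nonempty interior.
We replace $z_t$ by $\sum_{j<k}z_{t+j}$.

Define a discrete system on $W_1\times\dots\times W_k$.
Its equations are $R(\lambda_i\sigma)y_i=0$.
Its cone is the preimage of the interior of $D$ under the map $\pi$ that adds up the $E_i$-components of the $y_i$.
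The sequences $y_i=\lambda_i^{-t}(z^1+\dots+z^i)$ satisfy the equations and the cone constraint up to exponentially small errors.
Regard them as step functions and move them into the closed cone.
By the previous paragraph, the result is a neutral run.

By Lemma~\ref{lem:slow} and Proposition~\ref{prop:finite}, this system has a deep solution $y$ that is a finite solution plus solutions $e^{st}v$ with $s>0$ as small as we like.
Put $\hat z_t=\sum_i\lambda_i^ty_i(t)$.
Then $R(\sigma)\hat z=0$, and $A^{-t}\hat z_t-\pi y(t)$ is exponentially small.
By Lemma~\ref{lem:limit}, the depth of $\hat z_t$ in $C\cap W_k$ is at least exponential in $-t$.
The same holds for its depth in $C$, because $W_k$ meets $C$.
So $\hat z_t$ is $\Omega_t$-conditioned in $C$ for large $t$.
As $y$ is deep, this remains true if each $y_i(t)$ is perturbed within $W_i$ by $O(t^{-N_0})$, for a suitable $N_0$.

\emph{Step 5: the argument.}
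By \eqref{eq:undo}, $\hat z+b$ is a solution with values in $C_0\subseteq\hat K$ for large $t$.
It has the form
\[
\hat z_t+b_t=a_t+\sum_cT_c\,\phi_{t+c},\qquad R(\sigma)\,a=0,\qquad R(\sigma)\sum_cT_c\sigma^c=0 .
\]
Here $a$ is a finite sum of terms $\Omega_t^q\lambda^tt^jv$ with $j\in\mathbb N$.
Each entry of $\phi$ is some $\lambda_i^t$ times an element of $\cL$, and the corresponding columns of the $T_c$ lie in $W_i$.
This proves (a).

Apply Lemma~\ref{lem:clock} to the sequences that occur, with $N$ large.
Express $a$ and $\phi$ as functions of $u$, and put
\[
Z(u)=a(u)+\sum_cT_c\,\phi(f^c(u)).
\]
This map is semialgebraic, and $R(\sigma)Z=0$ along every positive orbit of $f$.
For the first summand this holds because $f$ is the exact shift on $t$, $\lambda^t$ and $\Omega_t$.
For the second it holds whatever sequence is substituted for $\phi$.

Passing from $\hat z_t+b_t$ to $Z(u(t))$ multiplies each term of each $\phi_{t+c}$ by $1+O(t^{-N})$.
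For large $N$ this is a perturbation allowed in Step~4.
So $Z(u(t))\in\hat K$ for large $t$, by \eqref{eq:undo}.
Let $\Phi(u)$ be the first block of $Z(u)$ divided by its last coordinate.
Then $(\Phi(u),\Phi(f(u)))\in\loopt$ on a tail of $u(t)$.
The preimages of the given relations under this map cover that tail, and Lemma~\ref{lem:clock}(b) proves (b).
Theorem~\ref{thm:sound} gives the convex semialgebraic recurrence set.
\end{proof}

\section{Discussion}

\subsection{Recurrence Sets}

The conditions of Definition~\ref{def:arg} are first-order in the coefficients of the argument.
If $\loopt$ is defined with rational coefficients, these can therefore be chosen real algebraic, and checking them is decidable.
So a search through templates of growing size finds a witness for every nonterminating convex loop program with rational coefficients.
Since we have no bound on the size, this search is only a semi-decision procedure.

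Both convexity and the absence of a stem are needed.

\begin{example}\label{ex:stem}
Consider the convex loop program
\[
a\ge1\ \wedge\ ab\ge1\ \wedge\ |c|\le1\ \wedge\ a'=a+1\ \wedge\ b'\le\tfrac b{1+b}\ \wedge\ c'=2c-b .
\]
An infinite execution that starts with $ab=1$ keeps $ab=1$.
It exists iff $c=F(a)$, where
\[
F(a)=\sum_{j\ge0}\frac{2^{-j-1}}{a+j}.
\]
Suppose that a semialgebraic recurrence set contains a state with $a=b=1$.
Its part with $ab=1$ projects to a semialgebraic subset of the graph of $F$ on which $a$ is unbounded.
Then $F$ is algebraic, which is impossible because its meromorphic continuation has infinitely many poles.

So with the stem $a=b=1$ the program is nonterminating, but no semialgebraic recurrence set meets the range of the stem.
Likewise, adding the nonconvex guard $ab=1$ gives a nonterminating loop without a stem that has no semialgebraic recurrence set.
\end{example}

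\subsection{Disjunctive Termination Arguments}

The rule of Podelski and Rybalchenko~\cite{PR} covers the transitive closure of a relation by finitely many terminating relations.
In general, covering the relation itself is unsound.
For convex loop programs it is sound whenever the pieces are definable with exponentials, so their ranking functions may use polynomials, logarithms and exponentials.

\begin{corollary}\label{cor:cover}
Let a convex loop program be contained in a finite union of terminating relations that are semialgebraic or, more generally, definable in the real exponential field.
Then it terminates.
\end{corollary}
\begin{proof}
Otherwise, take the execution of Theorem~\ref{thm:complete}(a).
As a function of real $t$ it is definable in the real exponential field, which is o-minimal~\cite{Wilkie}.
Hence $(x_t,x_{t+1})$ eventually stays in one of the relations, and that relation does not terminate.
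\end{proof}

\subsection{Integer States}

Our results concern real-valued states, and they have no counterpart over the integers.
There, nontermination is $\Sigma^0_2$-complete already for polyhedral loops, so no sound class of effectively checkable finite witnesses is complete~\cite{ZZG}.

\end{document}
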